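# ON THE STABILITY OF PSEUDOINVERSES OF NEARBY MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gay made the pseudoinverse of a possibly singular Jacobian Lipschitz continuous by modifying its small singular values, but his modified matrix can be arbitrarily far from the original. We ask how much stability remains if it must stay close. For a real $n\times n$ matrix $A$ we require $\|\hat A^+\|\le 1/\epsilon$ and $\|\hat A-A\|\le K\epsilon$ in the spectral norm, where $K\ge3$ is fixed and singular triples with $\sigma\ge K\epsilon$ are left untouched. No such $\hat A^+$ is continuous in $A$. If $\hat A$ may depend on a random seed shared by all inputs, we show that the best Lipschitz constant in expectation has order exactly $(\log n)/\epsilon^2$. Rules that never raise the rank, and rules that never lower it, have constant of order at least $(n/\log n)^{1/4}/\epsilon^2$. Merely choosing a numerical rank between the thresholds $\epsilon$ and $2\epsilon$ is much easier: the optimal sensitivity has order exactly $2^{\log^* n}/\epsilon$, where $\log^*$ is the iterated logarithm.

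## Contents

1. Introduction
2. Notation and Background
3. Modifying Singular Values with Small Backward Error
4. One-Sided Modifications
5. Choosing a Numerical Rank
6. Practical Implications

References

## 1. Introduction

Newton's method for $f(x)=0$ needs a substitute for $J(x)^{-1}$ wherever the Jacobian $J(x)$ is nearly singular. Gay [1976] replaces the reciprocal of each singular value $\sigma$ by a quantity such as

$$(1)\qquad \hat\sigma^+=\min\{\sigma/\epsilon^2,\;1/\sigma\}.$$

His Theorem 13 says that the resulting matrix $\hat A^+$ is a Lipschitz function of $A$, and his existence theory rests on this fact. However, (1) turns a tiny positive $\sigma$ into the huge number $\hat\sigma=\epsilon^2/\sigma$. Truncating the small singular values, or raising them to $\epsilon$, keeps $\hat A$ close to $A$ but destroys continuity.

It would be an improvement to have both properties. A short argument in Section 2 rules this out for deterministic modifications. We therefore allow a random seed, drawn once and used for every input, and ask for a Lipschitz bound in expectation, as Kumabe & Yoshida [2023] do for graph algorithms. Take $\epsilon=1$. Truncation at a random threshold then has constant $O(n)$.

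Section 3 constructs a rule with constant $O(\log n)$ and proves that this order is optimal. The rule raises some small singular values and annihilates others. Section 4 shows that both actions are needed: a rule that preserves the large singular triples and can change the rank in only one direction has constant of order at least $(n/\log n)^{1/4}$. One might blame the instability of truncation on the rank decision, but Section 5 shows that the optimal constant for that decision alone has order $2^{\log^*n}$. Section 6 returns to nonlinear equations.

Classical perturbation bounds assume equal ranks for the pseudoinverse [Wedin, 1973] and a singular value gap for truncation [Hansen, 1987]. Continuous filters need no gap (see [Andersson, Carlsson & Perfekt, 2016] and [Aleksandrov & Peller, 2016]), but they do not yield pseudoinverses of nearby matrices. Random perturbation improves conditioning [Sankar, Spielman & Teng, 2006], especially for rectangular matrices [Bürgisser & Cucker, 2010]. Our construction exploits the latter effect, together with a choice of threshold in the manner of region growing [Leighton & Rao, 1999]. Our logarithmic lower bound is a reduction to the soft-max lower bound of Epasto et al. [2020], a version of which we prove along the way.

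The rank problem is a relative of the interior point problem in differential privacy. For that problem Bun et al. [2015], improving on Beimel, Nissim & Stemmer [2013], placed the sample size between order $\log^*n$ and roughly $2^{\log^*n}$, and Kaplan et al. [2020] removed the exponential. (See [Impagliazzo et al., 2022] for reproducible medians.) Section 5 adapts the two recursions of Bun et al. A new halving step shows that for our problem the exponential cannot be removed.

## 2. Notation and Background

Matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Primes mark objects belonging to a second input, and dots denote derivatives. The singular values $\sigma_1\ge\dots\ge\sigma_n$ satisfy $|\sigma_j-\sigma_j'|\le\|A-A'\|$. A *singular triple* $(\sigma,u,v)$ has $u,v$ unit vectors, $Av=\sigma u$, and $A^Tu=\sigma v$. If $A=U\Sigma V^T$ is a singular value decomposition and $\varphi$ is odd, we put $\varphi[A]=U\varphi(\Sigma)V^T$. In particular $\operatorname{sgn}[A]$ is a partial isometry.

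Fix $K\ge3$. The letters $c$ and $C$ denote positive constants depending at most on $K$. A *rule* is a jointly measurable map from a matrix $A\in\mathbb R^{n\times n}$ and a random seed to a matrix $\hat A\in\mathbb R^{n\times n}$ such that, for each $A$, almost surely

$$(2a)\qquad \|\hat A^+\|\le1,$$

$$(2b)\qquad \|\hat A-A\|\le K,\quad\text{and}$$

$$(2c)\qquad \text{each singular triple of } A \text{ with } \sigma\ge K \text{ is a singular triple of } \hat A.$$

Its *constant* is the least $L\le\infty$ such that, with the same seed for both inputs,

$$(3)\qquad \mathbb E\,\|\hat A^+-\hat A'^+\|\le L\,\|A-A'\|\quad\text{for all }A\ne A'.$$

Rescaling to tolerance $\epsilon$ replaces $L$ by $L/\epsilon^2$. By (2b),

$$(4)\qquad \text{the nonzero singular values of }\hat A^+\text{ are at least }1/(\|A\|+K).$$

If a deterministic rule made $\hat A^+$ continuous, then by (4) its rank would be locally constant, hence equal to $n$ by (2c). This is impossible, since $\det\hat A^+$ has opposite signs at $KI$ and $K\operatorname{diag}(-1,1,\dots,1)$.

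The following estimate is standard (see [Aleksandrov & Peller, 2016]).

**(5) Lemma:** Let $\varphi$ be odd, with $\dot\varphi(x)=\int e^{isx}\mu(s)\,ds$ and $\mu\in L^1$. Then $\|\varphi[A]-\varphi[A']\|\le\|\mu\|_{L^1}\|A-A'\|$ for all matrices $A,A'$ of the same shape.

**Proof:** For $H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, the upper right block of $\varphi(H)$ is $\varphi[A]$. Now use $\varphi(x)=\int(e^{isx}-1)\mu(s)(is)^{-1}ds$ and $\|e^{isH}-e^{isH'}\|\le|s|\,\|H-H'\|$. ■

The hypothesis holds when $\varphi$ is smooth and odd and $\dot\varphi,\ddot\varphi\in L^2$. Fix a smooth nondecreasing $\beta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0\le a<b$, let $\psi_{a,b}$ be the odd function equal to $\beta((x-a)/(b-a))$ for $x\ge0$. Scaling in Lemma (5) gives

$$(6)\qquad \|\psi_{a,b}[A]-\psi_{a,b}[A']\|\le C\|A-A'\|/(b-a).$$

Taking $a=0$ and $b$ the least nonzero singular value of either matrix, we get

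$$(7)\qquad \|\operatorname{sgn}[A]-\operatorname{sgn}[A']\|\le C\max\{\|A^+\|,\|A'^+\|\}\,\|A-A'\|.$$

A bound of the same form follows for the range projectors $\operatorname{sgn}[A]\operatorname{sgn}[A]^T$.

A *Gaussian* matrix has independent standard normal entries. We quote [Davidson & Szarek, 2001, Theorem II.13] and [Halko, Martinsson & Tropp, 2011, Proposition 10.4]:

**(8) Theorem:** A $p\times q$ Gaussian matrix $G$ satisfies $\Pr\{\|G\|\ge\sqrt p+\sqrt q+t\}\le e^{-t^2/2}$ for $t\ge0$. If $q\ge2$ and $p\ge q+4$, then for $t\ge1$,

$$\Pr\Big\{\|G^+\|\ge \frac{e\sqrt p}{p-q+1}\,t\Big\}\le t^{-(p-q+1)}.\quad ■$$

Two more known inequalities are needed in Section 4. For vectors $v_j$ in a Euclidean space and independent uniform signs [Latała & Oleszkiewicz, 1994],

$$(9)\qquad \Big(\sum\|v_j\|^2\Big)^{1/2}\le\sqrt2\;\mathbb E\Big\|\sum\pm v_j\Big\|.$$

For a $C^1$ function $\gamma$ on a closed plane disc $\mathbb D$, with mean value $\gamma_{\mathbb D}$ [Gilbarg & Trudinger, 1983, Lemma 7.16],

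$$(10)\qquad |\gamma(w)-\gamma_{\mathbb D}|\le C\int_{\mathbb D}\frac{|\nabla\gamma(y)|}{|w-y|}\,dy.$$

## 3. Modifying Singular Values with Small Backward Error

We shall replace the nearly singular part of $A$ by a random matrix and then discard a random subspace of about half its dimension. What remains is a tall random matrix, which is well conditioned. The parameter $\eta$ below is needed only in Section 6; elsewhere one may take $\eta=1$.

**(11) Theorem:** For each $n\ge2$ and $\eta\in(0,1]$ there is a rule with $K=3$ and $L\le C(\log n)/\eta$. Moreover, if $A=U\Sigma V^T$ and $y\in\mathbb R^n$, then

$$(12)\qquad y^TA\hat A^+y\ \ge\ y^TU\min\{\Sigma^2,I\}U^Ty-4\eta\|y\|^2 .$$

Both (2) and (12) hold for every seed.

**Proof:** The seed consists of a number $t$, uniform on $(\eta,2\eta)$, and two $n\times n$ Gaussian matrices $G$ and $\tilde H$, all independent.

*Construction.* Put $k_0=0$. Let $k_{i+1}=k_i+1$ if $k_i<20$, and $k_{i+1}=\lfloor5k_i/4\rfloor+1$ otherwise. Let $\nu\le C\log n$ be the first index with $k_\nu>n$. Set $\tau_0=\eta$ and $\tau_\nu=2\eta$. For $0<i<\nu$, let $\tau_i$ be the point of $[\eta,2\eta]$ nearest to the $k_i$-th smallest singular value of $A$.

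Select the $i$ with $\tau_i\le t<\tau_{i+1}$, and write $a=\tau_i$, $b=\tau_{i+1}$, $k=k_i$. Since $a<2\eta$ and $b>\eta$,

$$(13)\qquad \text{at least }k\text{ singular values are}\le a,\text{ and at most }k_{i+1}-1\text{ are}<b.$$

Let
$$\Psi=\psi_{a,b}[A],\qquad S=I-\Psi^T\Psi,\qquad T=I-\Psi\Psi^T.$$
If $k<20$, no singular value lies in $(a,b)$, and we put $W=\Psi$. If $k\ge20$, then $S$ and $T$ have rank at most $5k/4$. In this case let $H$ consist of the first $q=\lceil k/2\rceil$ columns of $\tilde H$, and put

$$B=\Psi+TGS/\sqrt k,\qquad Y=SH/\sqrt k,\qquad W=\operatorname{sgn}[B(I-Q)],$$

where $Q$ is the orthogonal projector onto the range of $Y$.

If $(\sigma,u,v)$ is a singular triple of $A$ with $\sigma\ge b$, then $Sv=0$ and $Tu=0$. Hence in both cases $(1,u,v)$ is a singular triple of the partial isometry $W$. Let $h(\sigma)=1+(\sigma-1)\beta(\sigma-2)$, and define

$$\hat A=W+U(h(\Sigma)-I)V^T,\quad\text{so that}\quad \hat A^+=W^T+V(h(\Sigma)^{-1}-I)U^T.$$

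Both $A$ and $\hat A$ split into two blocks, belonging to the singular values of $A$ below $b$ and to the rest. On the first block $\hat A$ is a partial isometry and $A$ has norm at most $2\eta$. On the second, $\sigma$ is replaced by $h(\sigma)$, where $1\le h(\sigma)\le\max\{1,\sigma\}$ and $h(\sigma)=\sigma$ for $\sigma\ge3$. This proves (2).

On the first block, both matrices in (12) have norm at most $2\eta$. On the second, $\sigma/h(\sigma)\ge\min\{\sigma^2,1\}$. This proves (12).

*Stability.* Let $\delta=\|A-A'\|$. By Lemma (5), the second term of $\hat A^+$ changes by at most $C\delta$, so it suffices to treat $W$. Each $\tau_i$ changes by at most $\delta$. Thus the inputs select different indices with probability at most $\nu\delta/\eta$.

Condition on a $t$ for which both select $i$, and let $g_i=\min\{b-a,b'-a'\}$. The derivatives of $\psi_{a,b}(x)$ in $a$ and $b$ are bounded by $C/(b-a)$. Together with (6), this gives

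$$(14)\qquad \Delta\equiv\|\Psi-\Psi'\|\le C\delta/g_i .$$

We claim that

$$(15)\qquad \mathbb E\big[\,\|W-W'\|\;\big|\;t\,\big]\le C\Delta .$$

Both inputs select $i$ with probability at most $g_i/\eta$, and always $\|W-W'\|\le2$. Summing over $i$ will therefore give $\mathbb E\|W-W'\|\le C\nu\delta/\eta$, as required.

Only $k\ge20$ needs proof in (15). Use the singular bases of $A$, in which $\Psi,S,T$ are diagonal and $G,H$ remain independent and Gaussian. By (13) there is a set $\mathcal I_0$ of $k$ indices on which $\Psi=0$ and $S=T=1$. The set $\mathcal I_1\supset\mathcal I_0$ on which $S\ne0$ has at most $5k/4$ elements. Consider the Gaussian matrices

$$G_1=H_{\mathcal I_0,\,\cdot}\ \ (k\times q),\qquad G_2=\begin{pmatrix}G_{\mathcal I_0,\mathcal I_1}\\ (H_{\mathcal I_1,\,\cdot})^T\end{pmatrix}\ \ \big((k+q)\times|\mathcal I_1|\big).$$

In each, the rows outnumber the columns by at least $k/4\ge5$, and each has full column rank almost surely.

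Let $P_S$ project onto the sum of the ranges of $S$ and $S'$, and define $P_T$ likewise. Both have rank at most $5k/2$. Let $\Gamma$ be the largest of the numbers
$$1,\quad \|P_TGP_S\|/\sqrt k,\quad \|P_SH\|/\sqrt k,\quad \sqrt k\,\|G_1^+\|,\quad \sqrt k\,\|G_2^+\|,$$
and the counterparts of the last two for $A'$. Theorem (8) gives $\mathbb E[\Gamma^5\mid t]\le C$.

Since $G_1/\sqrt k$ consists of rows of $Y$, we have $\|Y^+\|\le\Gamma$. Next suppose $Qx=0$, and put $y=Sx$. Then $y$ is supported on $\mathcal I_1$, $H^Ty=0$, and $Bx$ agrees with $Gy/\sqrt k$ on $\mathcal I_0$. Hence $\|y\|\le\Gamma\|Bx\|$. Also $\|\Psi x\|\le\|Bx\|+\Gamma\|y\|$ and $x=y+\Psi^T\Psi x$, so $\|x\|\le3\Gamma^2\|Bx\|$. Therefore
$$\|(B(I-Q))^+\|\le3\Gamma^2 .$$
The same bounds hold for $A'$.

Finally, $\|S-S'\|$ and $\|T-T'\|$ are at most $2\Delta$. Thus $\|B-B'\|\le5\Gamma\Delta$ and $\|Y-Y'\|\le2\Gamma\Delta$, and (7) gives $\|Q-Q'\|\le C\Gamma^2\Delta$. As $\|B\|\le2\Gamma$, the matrix $B(I-Q)$ changes by at most $C\Gamma^3\Delta$. A second use of (7) gives $\|W-W'\|\le C\Gamma^5\Delta$, and (15) follows. ■

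(If we take $\eta=1$ and $k_i=i$ throughout, the same argument gives $\mathbb E\|\Psi-\Psi'\|\le Cn\delta$. The pseudoinverse of $A$ truncated at $t$ is then $\Psi^T\Psi\,\varphi[A]^T$, with $\varphi$ smooth, odd, and equal to $1/\sigma$ for $\sigma\ge1$. This proves the bound $O(n)$ quoted in Section 1.)

The logarithm cannot be avoided.

**(16) Theorem:** For $n\ge4$, every rule has $L\ge c\log n$. This remains true without (2c).

**Proof:** Let $\|A\|\le4K$, and let $u$ be a unit vector with $u^TA=0$. If $\hat A$ is singular, let $\Pi$ be the orthogonal projector onto its null space. Otherwise let $\Pi$ project onto the span of $x=\hat A^{-1}u$. In the latter case $1=u^T(\hat A-A)x\le K\|x\|$ and $Ax=(I-uu^T)(A-\hat A)x$. So in both cases $\|A\Pi\|\le K$.

For two such matrices with the same $u$,

$$(17)\qquad \|\Pi-\Pi'\|\le C\|\hat A^+-\hat A'^+\|.$$

If $\hat A$ and $\hat A'$ are both singular, this follows from (4) and (7), because $I-\Pi$ projects onto the range of $\hat A^+$. If both are nonsingular, apply (7) to the columns $x$ and $x'$. If just one is singular, then $\|\hat A^+-\hat A'^+\|\ge1/(5K)$ by (4).

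Define the probability vector $p(A,u)=\mathbb E[\operatorname{diag}(\Pi)/\operatorname{tr}\Pi]$. Projectors of different ranks are at distance $1$. If both have rank $r$, their difference has trace norm at most $2r\|\Pi-\Pi'\|$. Hence (17) implies

$$(18)\qquad \|p(A,u)-p(A',u)\|_1\le CL\|A-A'\|.$$

For $d\in[0,4K]^n$ with $d_1=0$, let $D=\operatorname{diag}(d)$. Let $q(d)$ be the average of $V^Tp(UDV^T,Ue_1)$ over all permutation matrices $U,V$. Then (18) and $\|A\Pi\|_F^2\le K^2\operatorname{tr}\Pi$ give
$$\|q(d)-q(d')\|_1\le CL\|d-d'\|_\infty,\qquad \sum_jq_j(d)\,d_j^2\le K^2 .$$

Moreover $q(d)$ is constant on each level set of $d$. To see this, let $Z$ be a permutation preserving $d$, and let $Z_1$ agree with $Z$ where $d_j\ne0$ and fix the other indices. Then $Z_1DZ^T=D$ and $Z_1e_1=e_1$. The substitution $(U,V)\mapsto(UZ_1,VZ)$ shows that $q(d)=Z^Tq(d)$.

Let $m$ be the largest integer with $4^{2m-1}\le n$, let $\ell_j=\lceil\log_4j\rceil$, and take

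$$d_j=\frac{4K}{m}\min\{\lfloor\ell_j/2\rfloor,m\},\qquad d_j'=\frac{4K}{m}\min\{\lceil\ell_j/2\rceil,m\}.$$

For either vector, the indices with entry $4K$ receive mass at most $1/16$. The indices with $\ell_j$ odd make up at least $3/4$ of every other level set of $d$, and at most $1/4$ of every other level set of $d'$. They therefore receive mass at least $45/64$ from $q(d)$ and at most $20/64$ from $q(d')$. Since $\|d-d'\|_\infty\le4K/m$, we obtain $L\ge cm$. ■

## 4. One-Sided Modifications

Truncation never raises the rank, whatever subspace it discards. A modification that always returns a nonsingular matrix never lowers it. Both kinds are far from optimal.

**(19) Theorem:** Suppose that a rule satisfies one of the following:

(i) for every $A$, $\operatorname{rank}\hat A\ge\operatorname{rank}A$ almost surely;

(ii) for every $A$, $\operatorname{rank}\hat A\le\operatorname{rank}A$ almost surely.

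Then $L\ge c\,(n/\log n)^{1/4}$ for all sufficiently large $n$.

The proof places many copies of a noncontractible loop along the diagonal. For each copy, the rule must either jump somewhere on a disc spanning the loop or compensate along the loop with a correction of low rank. We show that both options are expensive. (The cost of cutting all cycles of a high-dimensional torus [Feige, Kindler & O'Donnell, 2007] is a related phenomenon.)

**Proof:** For $w=(x,y)\in\mathbb R^2$, put

$$M(w)=\begin{pmatrix}x&-y\\y&x\end{pmatrix}\text{ in case (i)},\qquad M(w)=\frac12\begin{pmatrix}|w|+x&y\\y&|w|-x\end{pmatrix}\text{ in case (ii)}.$$

In case (ii), $M(w)=|w|\,v(w)v(w)^T$, where the unit vector $v(w)$ has half the polar angle of $w$. In both cases $M$ is 1-Lipschitz and its nonzero singular values equal $|w|$. Also $M(w)^+=M(w/|w|^2)^T$ is 1-Lipschitz on $|w|\ge K$.

Let $N=\lfloor n/2\rfloor$. For $z\in(\mathbb R^2)^N$, let $A(z)$ be block diagonal with blocks $M(z_j)$, and a last entry $K$ if $n$ is odd. Write $X(z)=\widehat{A(z)}{}^{\,+}$. Put
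$$\kappa=(\log N/N)^{1/4},\quad m=\big\lceil\sqrt{N\log N}\,\big\rceil\le N/2,\quad R=K+1,\quad \mathbb D=\{|w|\le R\}.$$
Suppose that $(L+1)\kappa\le\zeta^2$ with $0<\zeta<1$, and let $\delta=\zeta/(L+1)$. It suffices to reach a contradiction when $\zeta$ is a small enough constant.

*Smoothing.* Let $\xi,\xi'\in(\mathbb R^2)^N$ have independent real coordinates with density $\rho(s)=(2/\delta)\cos^2(\pi s/\delta)$ on $|s|\le\delta/2$. For each seed define

$$\bar X(z)=\mathbb E_\xi X(z+\xi),\qquad g(z)=\mathbb E_{\xi,\xi'}\|X(z+\xi)-X(z+\xi')\| .$$

By Fubini's theorem, for almost every seed (2) and the rank hypothesis hold at almost every $z$. We consider only such seeds. Then $\bar X$ and $g$ are $C^1$. By (3), $\mathbb E\,g(z)\le2L\delta$ for each $z$.

Differentiating $g$ in the real coordinate $\ell$ multiplies the integrand by $-(\dot\rho/\rho)(\xi_\ell)-(\dot\rho/\rho)(\xi'_\ell)$. These factors are orthogonal for different $\ell$, and each has mean square $8\pi^2/\delta^2$. The integrand is at most $2$, so Bessel's inequality gives $|\nabla g|\le C/\delta$, with $C$ independent of $N$.

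*A random disc.* Independently of the seed, choose a uniform $m$-element set $\mathcal I\subset\{1,\dots,N\}$ and a uniform index $i\notin\mathcal I$. Choose the points $z_j$ independently, uniform in $\mathbb D$ for $j\in\mathcal I$ and uniform on $\partial\mathbb D$ for $j\notin\mathcal I\cup\{i\}$. Let $z(w)$ be this configuration with $z_i=w$, and put $\gamma(w)=g(z(w))$.

If $w$ is uniform in $\mathbb D$, then given $\mathcal I\cup\{i\}$, $z(w)$ and the seed, the index $i$ is uniform among $m+1$ values. Hence
$$\mathbb E\int_{\mathbb D}|\nabla\gamma|^2\le C/(m\delta^2).$$
Split the integral in (10) at $|w-y|=m^{-1/2}$. The inner part is at most $Cm^{-1/2}/\delta$. By the Cauchy–Schwarz inequality, the outer part is at most $C\sqrt{\log m}\,\|\nabla\gamma\|_{L^2}$. Thus

$$(20)\qquad \mathbb E\max_{\mathbb D}\gamma\ \le\ 2L\delta+\frac C\delta\sqrt{\frac{\log m}m}\ \le\ C\zeta .$$

*Its boundary.* When $|z_j|\ge K$ for all $j\notin\mathcal I$, let $X_{\mathcal I}(z)$ be $A(z)^+$ with the blocks in $\mathcal I$ replaced by zero, and let $Y(z)=X(z)-X_{\mathcal I}(z)$. By (2c), the column spaces of $Y$ and $X_{\mathcal I}$ are orthogonal, as are their row spaces. So $\|Y\|\le1$ and
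$$\operatorname{rank}Y=\operatorname{rank}X-\operatorname{rank}X_{\mathcal I}\le2m .$$
Here we used $\operatorname{rank}X\le n$ in case (i) and the rank hypothesis in case (ii). It follows that
$$\mathbb E\|Y(z)-Y(z')\|_F\le2\sqrt m\,(L+1)\max_j|z_j-z_j'| .$$

Let $\bar Y(z)=\mathbb E_\xi Y(z+\xi)$. Fix $\mathcal I$ and $z$ with $z_j\in\partial\mathbb D$ for $j\notin\mathcal I$, and let $\partial_j$ denote differentiation of $z_j$ along this circle by arc length. For any signs, the last inequality and Fatou's lemma give
$$\mathbb E\Big\|\sum_{j\notin\mathcal I}\pm\,\partial_j\bar Y\Big\|_F\le2\sqrt m\,(L+1).$$
By (9) and the Cauchy–Schwarz inequality, $\mathbb E\sum_{j\notin\mathcal I}\|\partial_j\bar Y\|_F\le C\sqrt{Nm}\,(L+1)$. If $w$ is uniform on $\partial\mathbb D$, then given $\mathcal I$, $z(w)$ and the seed, $i$ is uniform among $N-m$ values. Therefore the Frobenius length $\lambda$ of the loop $\bar Y(z(w))$, $w\in\partial\mathbb D$, satisfies

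$$(21)\qquad \mathbb E\,\lambda\le C(L+1)\sqrt{m/N}\le C\zeta .$$

*The contradiction.* By (20) and (21) we may fix an outcome with $\max\gamma+\lambda\le C\zeta$. On $\partial\mathbb D$, the matrix $\bar Y(z(w))$ stays within $C\zeta$ of a constant matrix $Y_0$.

The two rows and two columns of $Y_0$ belonging to block $i$ have norm at most $C\zeta$. Indeed, in case (i) those of $\bar Y$ vanish. In case (ii), $Y(z(w)+\xi)$ and its transpose annihilate $v(w+\xi_i)$, placed in block $i$. So $\bar Y(z(w))$ and its transpose map $v(w)$ to vectors of norm at most $C\delta$. As $w$ goes around the circle, $\pm v(w)$ covers all unit vectors of that block.

Since $\bar X(z)=\mathbb E_\xi X_{\mathcal I}(z+\xi)+\bar Y(z)$, there is a constant $(n-2)\times(n-2)$ matrix $Z$ such that, with block $i$ listed first,
$$\|\bar X(z(w))-M(w)^+\oplus Z\|\le C\zeta\qquad(w\in\partial\mathbb D).$$

Let $s=1/(4R)$. For every $w\in\mathbb D$ we have $\mathbb E_\xi\|X(z(w)+\xi)-\bar X(z(w))\|\le\gamma(w)$. Thus $\bar X(z(w))$ is within $C\zeta$ of a value of $X$ whose singular values lie in $\{0\}\cup[2s,1]$, by (4). For small $\zeta$, it follows that $s$ is not a singular value of $\bar X(z(w))$. For $w\in\partial\mathbb D$, the same is true along the whole segment from $\bar X(z(w))$ to $M(w)^+\oplus Z$.

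On matrices not having $s$ as a singular value, the map $\Theta$ that deletes the singular values below $s$ is continuous and has locally constant rank. Applying $\Theta$ to the segments and the disc, we find that the loop
$$M(w)^+\oplus\Theta(Z),\qquad w\in\partial\mathbb D,$$
is contractible through matrices of one fixed rank.

In case (i) this rank is $n$, because $A(z)$, and hence $X(z)$, is nonsingular for almost every $z$. But the loop is one full rotation of a plane times a constant matrix, and this is not contractible in $GL_n(\mathbb R)$. In case (ii) the column spaces along the loop form the sum of a Möbius bundle and a trivial bundle. This sum is not orientable, so it cannot extend over a disc. ■

## 5. Choosing a Numerical Rank

A *rank rule* assigns to $A$ and a random seed an integer $r=r(A)\in\{0,\dots,n\}$ such that, almost surely, $\sigma_r>1$ and $\sigma_{r+1}<2$. Here $\sigma_0=\infty$ and $\sigma_{n+1}=0$. Its constant is the least $L$ with
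$$\Pr\{r(A)\ne r(A')\}\le L\|A-A'\|\quad\text{for all }A\ne A'.$$
Let $t_0=1$, $t_{k+1}=2^{t_k}$, and $\log^*n=\min\{k:t_k\ge n\}$.

We first treat a problem about probability distributions $p$ on a finite interval of integers. Let $d(p,p')$ be the largest absolute difference between their distribution functions. The masses that $p$ and $p'$ give to any interval differ by at most $2d(p,p')$. A point is *interior* for $p$ if it lies between the least and greatest points of the support, inclusive.

A *selector* maps each $p$ to a distribution $\mu_p$ on the same set. It has *error* $e$ if $\mu_p$ always gives the interior points mass at least $1-e$. It has *constant* $\Lambda$ if $\frac12\|\mu_p-\mu_{p'}\|_1\le\Lambda\,d(p,p')$. An errorless selector restricts to any subinterval.

**(22) Lemma:** Let $b\ge2$ be an integer. A selector on $b^N$ points with constant $\Lambda$ and error $e$ yields one on $N$ points with constant $\Lambda/2$ and error $e+1/b$.

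**Proof:** Choose a uniform point of $\{0,\dots,b^N-1\}$, and let $I_1\subset\dots\subset I_N$ be the $b$-adic intervals containing it, with $|I_j|=b^j$. Given $p$ on $\{1,\dots,N\}$, form $\tilde p$ by putting mass $p_j/2$ at each endpoint of $I_j$. Draw $y$ from $\mu_{\tilde p}$, and return the least $j$ with $y\in I_j$.

All left endpoints precede all right endpoints. So each value of the distribution function of $\tilde p$ has the form $\frac12\sum_{j\ge k}p_j$ or $\frac12+\frac12\sum_{j\le k}p_j$, where neither the form nor $k$ depends on $p$. Hence $d(\tilde p,\tilde p')\le d(p,p')/2$, which gives the constant.

Let $j_0$ and $j_1$ be the least and greatest points of the support of $p$. If $y$ is interior for $\tilde p$, then $y\in I_{j_1}$, so the output is at most $j_1$. An output below $j_0$ requires $j_0\ge2$ and $y\in I_{j_0-1}$. But $\tilde p$ is determined by $I_{j_0}$. Given $I_{j_0}$ and $y$, the interval $I_{j_0-1}$ is therefore uniform among $b$ disjoint intervals, and it contains $y$ with probability at most $1/b$. ■

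**(23) Lemma:** Let $0<\alpha<1/2$. An errorless selector on $N+1$ points with constant $\Lambda$ yields an errorless selector on $2^N$ points with constant $2\Lambda/(1-2\alpha)+128/\alpha^2$.

**Proof:** Given $p$, let $m(j)$ be the largest mass of a dyadic interval of length $2^j$, for $0\le j\le N$. Let $F(j)$ be the point of $[0,1]$ nearest to $(m(j)-\alpha)/(1-2\alpha)$. Then $F$ is a distribution function, and $|F-F'|\le2d(p,p')/(1-2\alpha)$. Apply the given selector to it. The resulting $j$ has $m(j)>\alpha$, and also $m(j-1)<1-\alpha$ if $j\ge1$.

Consider pairs $(I,y)$, where $I$ is dyadic of length $2^{\max\{j-1,0\}}$ and $y$ is an endpoint of $I$. Give such a pair the weight
$$\max\big\{0,\ \min\{p(I),\,p((-\infty,y]),\,p([y,\infty))\}-\alpha/4\big\}.$$
Draw a pair with probability proportional to its weight and return $y$, which is then interior.

The total weight is at least $\alpha/4$. For $j=0$, use a point of mass above $\alpha$. For $j\ge1$, let $I$ be the heavier half of a heaviest interval of length $2^j$. Its mass lies in $(\alpha/2,1-\alpha)$, so more than $\alpha/2$ of the mass lies on one side of it. Use the endpoint on that side.

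For each input at most $8/\alpha$ weights are nonzero, and each changes by at most $2d(p,p')$. Thus, when both inputs produce the same $j$, their weight vectors differ by at most $32d(p,p')/\alpha$ in $\ell_1$. After normalization they differ by at most $128d(p,p')/\alpha^2$ in total variation. Coupling the two choices of $j$ optimally gives the stated constant. ■

**(24) Theorem:** For every $n\geq 1$ there is a rank rule with $L\le C\,2^{\log^*n}$, and every rank rule has $L\ge c\,2^{\log^*n}$.

**Proof:** Given $A$, let $F(j)$ be the point of $[0,1]$ nearest to $2-\sigma_{j+1}$, for $0\le j\le n$. This is the distribution function of a $p$ whose interior points are exactly the admissible ranks, and $d(p,p')\le\|A-A'\|$. Conversely, every $p$ arises from the matrix $\operatorname{diag}(2-F(0),\dots,2-F(n-1))$, and this correspondence is an isometry. So a rank rule gives an errorless selector on $n+1$ points with the same constant.

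An errorless selector in turn gives a rank rule with at most twice its constant, by correlated sampling (see [Holenstein, 2007]). Take as seed a sequence of independent uniform points $(j,y)\in\{0,\dots,n\}\times[0,1]$, and return the first $j$ with $y<\mu_p(j)$. Two inputs can disagree only if the first point accepted by either is rejected by the other. This has probability at most $\|\mu_p-\mu_{p'}\|_1$.

For the upper bound, let $s_0=3$ and $s_{k+1}=2^{s_k-1}$, so that $s_k\ge t_k+2$. On three points the selector $\mu_p=p$ has constant $\Lambda_0=2$. Lemma (23), with $\alpha=(k+3)^{-2}$ at step $k$, gives errorless selectors on $s_k$ points whose constants satisfy
$$\frac{\Lambda_{k+1}}{2^{k+1}}\le\frac1{1-2(k+3)^{-2}}\cdot\frac{\Lambda_k}{2^k}+\frac{64(k+3)^4}{2^k}.$$
Hence $\Lambda_k\le C2^k$. Take $k=\log^*n$.

For the lower bound, let $N_0=2$ and $N_{k+1}=2^{(k+3)N_k}$. Start from an errorless selector on $N_k$ points with constant $\Lambda$, and apply Lemma (22) with $b=2^{k+2},\dots,2^3$ in turn. The result is a selector on two points with constant $\Lambda/2^k$ and error at most $1/4$. Comparing the two point masses shows that $\Lambda\ge2^{k-1}$.

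Finally, $2(k+3)N_k\le t_{k+3}$. This holds for $k=0$, and it follows inductively from $2(k+4)N_{k+1}\le N_{k+1}^2=2^{2(k+3)N_k}$. Thus $N_k\le n+1$ for $k=\max\{\log^*n-4,0\}$, which completes the proof. ■

## 6. Practical Implications

The Levenberg–Marquardt filter $\sigma/(\sigma^2+\epsilon^2/4)$, another of Gay's choices, has a Lipschitz constant independent of $n$ by Lemma (5). Theorems (11) and (16) show that requiring a backward error of order $\epsilon$ costs randomization and a factor of order $\log n$.

This requirement need not cost the descent property. Suppose Gay's nondegeneracy assumption

$$(25)\qquad f(x)^TJ(x)\hat J^+(x)f(x)\ge\theta\|f(x)\|^2$$

holds for choice (1), with $0<\theta\le1$. For that choice $J\hat J^+=U\min\{\Sigma^2/\epsilon^2,I\}U^T$. By (12), the rule of Theorem (11), with tolerance $\epsilon$ and $\eta=\theta/8$, satisfies (25) with $\theta/2$ for every seed. Its step $-\hat J^+f$ is thus a descent direction for $\|f\|^2$ wherever $f\ne0$. It is also the exact least-norm least squares step for a Jacobian within $3\epsilon$ of the true one.

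The guarantee (3) concerns inputs chosen independently of the seed, such as a Jacobian and a finite difference approximation to it. It does not directly cover iterates that depend on the seed. Nor does it imply uniqueness of trajectories, since $\hat J^+$ is a discontinuous function of $J$ for each fixed seed.

Theorems (19) and (24) show that the polynomial instability of truncation lies in the choice of subspace, since the rank can be chosen with a constant that barely grows. We have not determined the exact order for one-sided rules. For rules that never raise the rank, our bounds place it between $(n/\log n)^{1/4}$ and $n$. We have also made no attempt to optimize the numerical constants.
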